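# Transversals and Matchings in Posi-modular Systems with $k$-Modulotone Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In a system $(V,f,d)$ of two set functions, a set $X$ is deficient if $f(X)<d(X)$. Sakashita, Makino, Nagamochi and Fujishige proved that the minimal deficient sets form a tree hypergraph if $f$ is posi-modular and $d$ is modulotone, that is, if the demand of each set is witnessed by one of its elements. The transversal number $\tau$ of these sets then equals their matching number $\nu$. We ask what remains of this equality when a demand needs up to $k$ witnesses, as it does when $k$ clients must be served at once.

The tree structure already fails for $k=2$. Nevertheless, if $f$ is the cut function of a capacitated graph, or of a hypergraph of rank at most $r$, then $\tau\le C(k,r)\,\nu$. The constant does not depend on the size of the network, the capacities or the demands. This extends the linear piercing bound for $k$-intervals from paths to all such networks, with a larger constant. The proof uses a fixed point and is not algorithmic.

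For every posi-modular $f$ we show $\tau=O(k^3\nu\log|V|)$. If, in addition, $d(X)$ depends only on the first $k$ elements of $X$ in a fixed order, then $\tau\le k\nu$. In that case we obtain a polynomial-time $k$-approximation when $k$ is fixed and $f$ is also submodular.

## 1 Introduction

Let $(V,f,d)$ be a system on a finite set $V$, where $f,d:2^V\to\mathbb R$ and $f(\emptyset)\ge d(\emptyset)$. We study how many elements are needed to meet every *deficient* set, that is, every $X$ with $f(X)<d(X)$. If $f$ is a cut function, this is a source location problem.

Sakashita *et al.* [17] showed that the minimal deficient sets are subtrees of one tree when $f$ is posi-modular and $d$ is modulotone. Hence the optimum $\tau$ equals the largest number $\nu$ of pairwise disjoint deficient sets.

Modulotonicity says that one element of $X$ is responsible for $d(X)$. This suits clients who use the network one at a time, but it fails when two clients share its capacity. We therefore call $d$ *$k$-modulotone* if at most $k$ elements are jointly responsible for the demand of each set. Our question is whether disjoint deficient sets still determine the optimum up to a constant factor.

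We answer it affirmatively for cut functions of graphs and of hypergraphs of bounded rank (Theorem 4). For general posi-modular functions we obtain a constant factor for fractional transversals, and a factor logarithmic in $|V|$ for integral ones (Theorem 5). The results apply to the following problems.

1. Source location with a list of scenarios, each with at most $k$ simultaneously active clients.
2. Source location and external network problems with edge-connectivity requirements for groups of at most $k$ vertices.

Later work of Ishii and Makino treats modulotone demands compatible with a permutation [8] and posi-modular minimization [9]. Andreev *et al.* [4] study the case in which all clients are active at once. We know of no earlier treatment of $k$-modulotone demands.

The closest results concern unions of $k$ intervals. Gyárfás and Lehel [7] bounded their transversal number in terms of $k$ and $\nu$. Tardos [19] and Kaiser [11] established linear bounds, the general one being $\tau\le(k^2-k+1)\nu$. Alon [1, 2] proved $\tau\le2k^2\nu$, also for unions of $k$ subtrees of a tree. Unions of $k$ intervals arise in our setting when the network is a path. For other networks there need be no tree in which the minimal deficient sets have few components, so these theorems do not apply.

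Our approach follows Alon's in passing through fractional transversals, and his argument bounds these by $2k\nu$. The main work is the rounding. It amounts to finding weak $\varepsilon$-nets of size $O(1/\varepsilon)$ for minimum cuts with at most $k$ terminals on one side. Nets and samples for cuts of *small value* are known [3, 5, 13], whereas our cuts have arbitrary value.

We borrow three further ideas. These are the three-set cut inequality [14, Problem 6.48], the use of tree packings to control small cuts [12], and iterated rounding with a geometrically shrinking remainder, as in [10]. The new step is a fixed-point argument that moves the fractional transversal to more highly connected vertices, after which one witness can be discarded.

Section 2 gives definitions and states the main theorems. Section 3 shows that the tree structure fails and gives a lower bound. Section 4 treats posi-modular systems, and Section 5 proves the theorem for networks. Section 6 gives applications, and Section 7 lists open problems.

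## 2 Preliminaries

### 2.1 Hypergraphs

For a finite family $\mathcal F$ of nonempty subsets of $V$, let $\tau(\mathcal F)$ be the least size of a set meeting all members. Let $\nu(\mathcal F)$ be the largest number of pairwise disjoint members. A *weighting* is a function $\mu:V\to\mathbb R_+$, and $\mu(X)=\sum_{v\in X}\mu(v)$. We use the same notation for weights on other finite sets. Let $\tau^*(\mathcal F)$ be the least $\mu(V)$ subject to $\mu(X)\ge1$ for all $X\in\mathcal F$.

By Turán's theorem, a graph with $N$ vertices and $m$ edges has a stable set of size at least $N^2/(N+2m)$. We also need a weighted form.

**Lemma 1** *Let $\to$ be a reflexive relation on a finite set $\mathcal F$, and let $y:\mathcal F\to\mathbb R_+$ satisfy $y\{Y\mid X\to Y\}\le L$ for all $X$. If $\alpha$ is the largest number of pairwise unrelated elements, then $y(\mathcal F)\le2L\alpha$.*

**Proof.** Sum $y_Xy_Y$ over the ordered pairs with $X\to Y$ or $Y\to X$. The sum is at most $2Ly(\mathcal F)$. By the Motzkin–Straus theorem [16], it is at least $y(\mathcal F)^2/\alpha$. □

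The cut relaxation of the Steiner tree problem has integrality gap at most two [6]. By linear programming duality, this has the following form.

**Theorem 2 ([6])** *Let $U$ be a set of vertices in a graph with capacities $c$. Suppose that every cut separating two vertices of $U$ has capacity at least $t>0$. Then there is a random tree containing $U$ that uses each edge $e$ with probability at most $2c(e)/t$.*

### 2.2 Transversals over set functions

Let $n=|V|\ge2$. For a system with $f(\emptyset)\ge d(\emptyset)$, the problem of [17] is

$$
\text{minimize } |R| \quad\text{subject to } R\subseteq V \text{ and } f(X)\ge d(X)\text{ for all }X\subseteq V-R. \tag{1}
$$

Its optimum is $\tau(\mathcal W(f,d))$, where $\mathcal W(f,d)$ is the family of minimal deficient sets.

The function $f$ is *posi-modular* if $f(X)+f(Y)\ge f(X-Y)+f(Y-X)$ for all $X,Y$. It is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$.

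A *network of rank at most $r$* is a hypergraph on $V$ whose edges have at most $r$ vertices and nonnegative capacities. An edge *crosses* $X$ if it meets both $X$ and $V-X$. The *cut function* assigns to $X$ the total capacity of the edges crossing it. It is both submodular and posi-modular.

We call $d$ *$k$-modulotone* if each nonempty $X$ has a subset $K$ with $1\le|K|\le k$ such that

$$
d(Y)\ge d(X)\quad\text{whenever }K\subseteq Y\subseteq X. \tag{2}
$$

For $\emptyset\ne K\subseteq X$, we call $X$ *$K$-solid* if $f(X)<f(Y)$ whenever $K\subseteq Y\subsetneq X$. The elements of $K$ are its *anchors*. A set is *$k$-solid* if it is $K$-solid for some $K$ with $|K|\le k$. For $k=1$, these are the notions of [17].

**Theorem 3 ([17, Theorems 1 and 15])** *If $f$ is posi-modular, there is a tree on $V$ in which every $1$-solid set induces a subtree. Consequently, every family of $1$-solid sets satisfies $\tau=\nu$.*

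Our main results are the following.

**Theorem 4** *For all $k\ge1$ and $r\ge2$ there is a constant $C(k,r)$ with the following property. If $f$ is the cut function of a network of rank at most $r$ and $d$ is $k$-modulotone, then*

$$
\tau(\mathcal W(f,d))\le C(k,r)\,\nu(\mathcal W(f,d)).
$$

*For fixed $r$, one can take $C(k,r)=(2k)^{O(k)}$.*

**Theorem 5** *If $f$ is posi-modular and $d$ is $k$-modulotone, then $\mathcal W(f,d)$ satisfies $\tau^*\le2k\nu$ and $\tau=O(k^3\nu\log n)$.*

## 3 Systems with Several Witnesses

We first translate the question into one about solid sets. A family is *Sperner* if no member contains another.

**Lemma 6** *If $d$ is $k$-modulotone, every member of $\mathcal W(f,d)$ is $k$-solid. Conversely, if $f\ge0$, every Sperner family $\mathcal F$ of $k$-solid sets equals $\mathcal W(f,d)$ for some $k$-modulotone $d$.*

**Proof.** Let $X\in\mathcal W(f,d)$, and let $K$ satisfy (2). For $K\subseteq Y\subsetneq X$ we have $f(Y)\ge d(Y)\ge d(X)>f(X)$.

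For the converse, choose an anchor set $K_X$ for each $X\in\mathcal F$ and put

$$
d(Y)=\max\bigl(\{0\}\cup\{f(X)+\varepsilon\mid X\in\mathcal F,\ K_X\subseteq Y\subseteq X\}\bigr).
$$

If $X$ attains the maximum, then $K_X$ is a witness for $Y$ in the sense of (2). If $d(Y)=0$, any element of $Y$ is a witness. For small $\varepsilon>0$, the deficient sets are exactly the members of $\mathcal F$. □

**Proposition 7** *Let $f$ be the cut function of a path whose positive capacities strictly decrease from left to right. Then every nonempty union of at most $k$ intervals is $k$-solid.*

**Proof.** Let $K$ consist of the left ends of the maximal intervals of $X$, and let $K\subseteq Y\subsetneq X$. Different maximal intervals are incident with disjoint sets of edges, so we compare $X$ and $Y$ on each separately. The edge entering an interval from the left, if there is one, crosses both sets. If $Y$ does not contain the whole interval, some edge inside it crosses $Y$. That edge has larger capacity than any edge leaving the interval on the right. Hence $f(Y)>f(X)$. □

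Matoušek's construction [15] therefore gives $C(k,2)=\Omega(k^2/\log k)$. The recent preprint [20] improves this to $\Omega(k^2)$.

The next example shows that Theorem 4 does not reduce to unions of subtrees of a tree.

**Proposition 8** *For each $m$ there are a graph with cut function $f$ and a $2$-modulotone $d$ such that, for every tree $T$ on $V$, some member of $\mathcal W(f,d)$ induces at least $m$ components in $T$.*

**Proof.** Take $K_{3,6m+4}$ with unit capacities, and call the three vertices of the small side hubs. Consider all sets $\{a,b\}\cup S$, where $a,b$ are distinct hubs and $S$ consists of $m$ non-hubs. Adding a non-hub to a set with exactly two hubs lowers its cut by one. So these sets are $2$-solid, and by Lemma 6 they form a family $\mathcal W(f,d)$.

Given $T$, choose $3m+2$ non-hubs that are pairwise nonadjacent in $T$. As $T$ has no cycle, at most two of them have more than one hub as a neighbor in $T$. So some $m$ of them are all nonadjacent to the same two hubs $a,b$. These $m$ vertices are isolated in the subgraph of $T$ that they induce together with $a,b$. □

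## 4 Posi-modular Systems

This section proves Theorem 5. From now on, each member $X$ of a family carries a specified anchor set $K_X\subseteq X$. The same set may occur several times with different data. Two members $X,Y$ are *independent* if $K_X\cap Y=K_Y\cap X=\emptyset$.

### 4.1 Fractional transversals

**Lemma 9** *Let $f$ be posi-modular, let $X$ be $K_X$-solid, and let $Y$ be $K_Y$-solid. If $X$ and $Y$ are independent, they are disjoint.*

**Proof.** Otherwise $f(X-Y)>f(X)$ and $f(Y-X)>f(Y)$, contrary to posi-modularity. □

The following is Alon's argument [1] in abstract form.

**Lemma 10** *Suppose that $1\le|K_X|\le k$ for all $X\in\mathcal F$ and that at most $\alpha$ members are pairwise independent. Then some weighting $\mu$, supported on the anchors, satisfies $\mu(V)\le2k\alpha$ and $\mu(X)\ge1$ for all $X\in\mathcal F$.*

**Proof.** By duality, the least possible $\mu(V)$ is the largest $y(\mathcal F)$ over all $y\ge0$ with $y\{Y\mid a\in Y\}\le1$ for each anchor $a$. Apply Lemma 1 with $L=k$, where $X\to Y$ means $K_X\cap Y\ne\emptyset$. □

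Lemmas 6, 9 and 10 give $\tau^*\le2k\nu$.

### 4.2 Integral part of Theorem 5

Assume $\mathcal W(f,d)\ne\emptyset$, and let $\mu$ be an optimal fractional transversal. We grow a set $R$, initially empty. For each anchor set $K$, let $U_K$ be the union of the members with anchor set $K$ that miss $R$. Call $K$ *alive* if $U_K\ne\emptyset$, and put $\Phi=\sum_K\mu(U_K)$. If $N$ anchor sets are alive, then $N\le\Phi\le n^{k+1}$.

Suppose that $v\in U_K\cap U_{K'}$, where $K=K'$ is allowed. By Lemma 9, either adding $K'$ to $R$ removes $v$ from $U_K$, or adding $K$ removes $v$ from $U_{K'}$.

Let $n_v$ be the number of sets $U_K$ containing $v$. Summed over all alive $K'$, the decreases of $\Phi$ caused by adding $K'$ are therefore at least

$$
\frac12\sum_v\mu(v)n_v^2\ \ge\ \frac{\Phi^2}{2\tau^*}\ \ge\ \frac{N\Phi}{2\tau^*}.
$$

So some $K'$ multiplies $\Phi$ by at most $1-1/(2\tau^*)$. After $O(k\tau^*\log n)$ such steps we have $\Phi<1$, and $R$ is a transversal. Each step adds at most $k$ elements. This completes the proof of Theorem 5. □

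## 5 Systems Defined by Networks

Throughout this section, $f$ is the cut function of a network of rank at most $r$. We prove the following rounding theorem. Together with Lemma 6 and $\tau^*\le2k\nu$, it implies Theorem 4.

**Theorem 11** *There is a constant $C'(k,r)$ such that, for every weighting $\mu$, some set of at most $C'(k,r)\mu(V)$ vertices meets all $k$-solid sets $X$ with $\mu(X)\ge1$. For fixed $r$, one can take $C'(k,r)=(2k)^{O(k)}$.*

Adding edges of size two and sufficiently small capacity keeps solid sets solid. We may thus assume that $f(Z)>0$ for $\emptyset\ne Z\ne V$.

The proof is by induction on the number of anchors. Removing an anchor introduces an error in solidity, so we work with approximately solid sets.

### 5.1 Basic properties of approximately solid sets

For $K\subseteq X$, possibly empty, and $\varepsilon\ge0$, call $X$ *$(K,\varepsilon)$-solid* if $f(X)\le f(Y)+\varepsilon$ whenever $K\subseteq Y\subseteq X$. For $K=\emptyset$, this means $f(X)\le\varepsilon$.

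Note that both $f(A\cup B)$ and $f(A-B)$ are at most $f(A)+f(B)$.

**Lemma 12** *If $X$ is $(K,\varepsilon)$-solid and $Z\subseteq V$, then $X-Z$ is $(K-Z,\ \varepsilon+2f(Z))$-solid.*

**Proof.** Let $K-Z\subseteq Y\subseteq X-Z$. The set $X\cap(Y\cup Z)$ contains $K$, so its cut is at least $f(X)-\varepsilon$. Submodularity for $X$ and $Y\cup Z$ then gives $f(X\cup Z)\le f(Y\cup Z)+\varepsilon$. Hence

$$
f(X-Z)\le f(X\cup Z)+f(Z)\le f(Y)+2f(Z)+\varepsilon. \qquad\square
$$

Independent approximately solid sets may intersect. The next lemma takes the place of Lemma 9. For three sets in a graph, it follows from the inequality of [14].

**Lemma 13** *Let $X_1,\dots,X_N$ be pairwise independent, where $X_i$ is $(K_i,\varepsilon_i)$-solid. Let $H$ be the set of vertices lying in more than $r$ of them. Then*

$$
\sum_i f(X_i\cap H)\le(r+1)\sum_i\varepsilon_i .
$$

*In particular, $f(X_1\cap\dots\cap X_{r+1})\le\sum_i\varepsilon_i$ when $N=r+1$.*

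**Proof.** Let $Y_i$ consist of the vertices that lie in $X_i$ only. Since $K_i\subseteq Y_i$, we have $f(X_i)-f(Y_i)\le\varepsilon_i$.

Fix an edge $e$. Suppose that $u$ of the sets $X_i$ meet $e$ and $w$ of them contain it, so that $e$ crosses $u-w$ of them. Suppose also that $e$ crosses $p$ of the sets $Y_i$ and $h$ of the sets $X_i\cap H$. It suffices to show

$$
h\le(r+1)(u-w-p). \tag{3}
$$

The right side is nonnegative. Indeed, if $p=1$, two vertices of $e$ are separated by some $X_i$, so $u-w\ge1$. If $p\ge2$, then $w=0$ and $p\le u$.

If $e$ misses $H$, then $h=0$. If $e\subseteq H$, then $p=0$ and $h=u-w$. In both cases (3) holds.

Otherwise $e$ has a vertex in $H$ and a vertex outside $H$, so $u\ge r+1$ and $w\le r$. If $p\ge1$, then $w\le1$. Also $p\le r-1$, because a vertex of $H$ lies in no $Y_i$. Thus $w+p\le r$ whether or not $p=0$, and $h\le u\le(r+1)(u-r)$ gives (3). □

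For a nonempty $R\subseteq V$ and $x\notin R$, let

$$
\kappa_R(x)=\min\{f(Z)\mid x\in Z\subseteq V-R\}.
$$

This number is positive and does not decrease when $R$ grows. We repeatedly use the following observation: an inclusion-minimal minimizer of $f$ among the sets that contain $x$ and lie in a given set is $\{x\}$-solid.

**Lemma 14** *For every weighting $\mu$, some set of at most $4\mu(V)$ vertices meets every $1$-solid set $Z$ with $\mu(Z)\ge1/4$.*

**Proof.** At most $4\mu(V)$ such sets are pairwise disjoint. Apply Theorem 3. □

### 5.2 Two kinds of families

Fix a nonempty set $R$ and a weighting $\mu$. Let $\mathcal F$ be a finite family of subsets of $V-R$. Each $X\in\mathcal F$ carries a set $K_X\subseteq X$ of at most $j$ anchors and a number $t_X>0$.

For $\theta\ge1$, we call $\mathcal F$ *$(j,\theta)$-deep* if each $X\in\mathcal F$ is $(K_X,\theta t_X)$-solid and

$$
\mu\{x\in X\mid\kappa_R(x)\ge t_X\}\ge1. \tag{4}
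$$

For an integer $\omega\ge0$, we call $\mathcal F$ *$(j,\omega)$-sparse* if the following conditions hold.

- Each $X$ is $(K_X,t_X)$-solid, $K_X\ne\emptyset$, and $\kappa_R(a)\ge t_X$ for all $a\in K_X$.
- Each $X$ carries a *target* $A_X\subseteq X$ with $\mu(A_X)\ge1$.
- No vertex lies in the targets of more than $\omega$ pairwise independent members.

Let $P(j,\theta)$ be the least constant, possibly infinite, such that every $(j,\theta)$-deep family satisfies $\tau(\mathcal F)\le P(j,\theta)\mu(V)$. Here the network of rank at most $r$, the set $R$ and the weighting $\mu$ are arbitrary. Define $Q(j,\omega)$ likewise for $(j,\omega)$-sparse families. A $(j,0)$-sparse family is empty, so $Q(j,0)=0$.

We use the following *halving argument* twice. Suppose that, for every family of a given kind, we can choose at most $C\mu(V)$ vertices so that the members missing them form a family of the same kind, for a weighting of total at most $\mu(V)/2$. The family is empty once the total is below one. Hence repetition gives $\tau\le2C\mu(V)$.

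### 5.3 Families without anchors

**Lemma 15** *$P(0,\theta)\le256\,r\theta(\log_2\theta+2)$.*

**Proof.** Each member satisfies $f(X)\le\theta t_X$, so the vertices counted in (4) have $t_X\le\kappa_R(x)\le\theta t_X$. They meet at most $\ell=\log_2\theta+2$ of the classes

$$
V_i=\{x\in V-R\mid2^i\le\kappa_R(x)<2^{i+1}\},\qquad i\in\mathbb Z.
$$

Assign $X$ to one of these classes with $\mu(X\cap V_i)\ge1/\ell$. Then $f(X)\le2\theta\,2^i$.

Fix $i$, and let $\xi$ be the restriction of $\ell\mu$ to $U=V_i$. It suffices to meet the sets assigned to $U$ with $256\,r\theta\,\xi(U)$ vertices.

Replace each edge by a star on its vertices, giving each edge of the star the original capacity. The new cut function lies between $f$ and $(r-1)f$. Contract $R$ to a root, and apply Theorem 2 to $U$ together with the root, with $t=2^i$.

The resulting random tree $T$ has in expectation at most $4r\theta$ edges crossing $X$. With probability at least $1/2$, it has at most $h=8r\theta$ of them. In that event, $X\cap U$ is a union of at most $h$ intervals in the order in which a depth-first search of $T$ from the root first visits $U$.

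Independently of $T$, form $S$ by taking each $u\in U$ independently with probability $\min\{1,8h\xi(u)\}$. Call $u$ *exposed* if some interval starting at $u$ misses $S$ and has $\xi$-weight at least $1/(2h)$. Considering the shortest interval of this weight shows that, for each $T$, this has probability at most $e^{-4}<1/32$. For a given $S$, define

$$
\xi'(u)=4\,\xi(u)\Pr\nolimits_T[u\text{ is exposed}].
$$

Suppose that $X$ misses $S$. In each interval of $X\cap U$, the unexposed vertices have weight less than $1/(2h)$. So with probability at least $1/2$ over $T$, the exposed vertices of $X$ have weight at least $1/2$. Thus $\xi'(X)\ge1$.

The expectations of $|S|$ and $\xi'(U)$ are at most $8h\xi(U)$ and $\xi(U)/8$. By Markov's inequality, some $S$ has $|S|\le16h\xi(U)$ and $\xi'(U)\le\xi(U)/2$. The halving argument gives a transversal of size at most $32h\xi(U)$, as required. □

### 5.4 From deep families to sparse families

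In a deep family, the weight may lie on vertices whose connectivity to $R$ is only comparable to the error. We move it to vertices whose connectivity is much larger.

**Lemma 16** *Let $j\ge1$ and $D=2(r+1)\theta$. Then*

$$
P(j,\theta)\le4+\tfrac43P(j-1,3D)+4P(0,2D)+\bigl(2+16jr(\log_2D+1)\bigr)Q(j,r).
$$

**Proof.** Take the vertices given by Lemma 14 into the transversal, add them to $R$, and discard the members they meet. Round each $t_X$ down to a power of two. Now (4) still holds, and $X$ is $(K_X,\,Dt_X/(r+1))$-solid. We put each member into the first of the following three cases that applies.

*Case 1: $K_X=\emptyset$, or some anchor $a$ has $\kappa_R(a)\le Dt_X$.* In the first situation let $Z=\emptyset$. In the second, let $Z$ be a minimal set attaining $\kappa_R(a)$. It is $1$-solid and misses $R$, so $\mu(Z)<1/4$. By Lemma 12, the sets $X-Z$ form a $(j-1,3D)$-deep family for the weighting $\frac43\mu$.

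*Case 2: some $W\subseteq X$ has $f(W)\le2Dt_X$ and $\mu\{x\in W\mid\kappa_R(x)\ge t_X\}\ge1/4$.* These sets $W$ form a $(0,2D)$-deep family for $4\mu$.

*Case 3: all other members.* Give $X$ the number $t'_X=Dt_X/(r+1)$ and the target

$$
A_X=\{x\in X\mid\kappa_R(x)>Dt_X\}.
$$

Its anchors satisfy $\kappa_R(a)>Dt_X\ge t'_X$.

Suppose that $x$ lies in the targets of $r+1$ pairwise independent members. By Lemma 13, their intersection has cut at most $D\max t_X<\kappa_R(x)$, where the maximum is over these members. This is impossible, as the intersection contains $x$ and misses $R$. So the members in Case 3 form a $(j,r)$-sparse family for any weighting that gives each target weight at least one.

The weighting $2\mu$ does this when $\mu(A_X)\ge1/2$. Let $\mathcal F_t$ consist of the other members in Case 3 with $t_X=t$, and let

$$
U_t=\{x\in V-R\mid t\le\kappa_R(x)\le Dt\}.
$$

Each $X\in\mathcal F_t$ has $\mu(X\cap U_t)>1/2$.

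Let $X_1,\dots,X_N\in\mathcal F_t$ be pairwise independent, and define $H$ as in Lemma 13. Then $\sum_if(X_i\cap H)\le NDt$, so at least $N/2$ indices have $f(X_i\cap H)\le2Dt$. As Case 2 does not apply, these indices satisfy $\mu((X_i-H)\cap U_t)>1/4$. A vertex outside $H$ lies in at most $r$ of the sets. Hence $N\le8r\mu(U_t)$.

Lemma 10 now gives a fractional transversal $\mu_t$ of $\mathcal F_t$ of total at most $16jr\mu(U_t)$. It is supported on anchors of $\mathcal F_t$, which have $\kappa_R>Dt$. Therefore $\mu_t(A_X)\ge1$ for all $X\in\mathcal F_t$.

Each vertex lies in $U_t$ for at most $\log_2D+1$ powers of two $t$. The weighting $2\mu+\sum_t\mu_t$ thus yields the last term of the bound. □

### 5.5 Rounding sparse families

This is the central step. We select members fractionally and use their anchors as a new weighting. Most members then either lose an anchor or pass to a family with smaller $\omega$. Which anchors are cheap to remove depends on the selection itself, and for this reason we use a fixed point.

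**Lemma 17** *Let $j\ge1$ and $1\le\omega\le r$. Put*

$$
\Gamma=2(r+1)(2j+1),\qquad q=1600(jr^2+1),\qquad B=4j(q+1+6r).
$$

*Then*

$$
Q(j,\omega)\le2\bigl(8B+B\,P(j-1,24\Gamma)+4Q(j,\omega-1)\bigr).
$$

**Proof.** Let $\mathcal F$ be $(j,\omega)$-sparse, and write $\mathcal F_v=\{X\in\mathcal F\mid v\in A_X\}$. We carry out one round of the halving argument.

**Step 1: connectivity relative to a selection.** For $y\in[0,1]^{\mathcal F}$, define the weighting $\rho(x)=y\{X\mid x\in K_X\}$. Fix $M>2\max_Zf(Z)$. For $x\in V-R$, let $\sigma(x)$ be the minimum of $M$ and the numbers

$$
\frac{f(Z)}{1-\rho(Z)}\qquad(x\in Z\subseteq V-R,\ \rho(Z)<1).
$$

For $X\in\mathcal F$, put

$$
s(X)=\min_{a\in K_X}\sigma(a),\qquad \eta(X)=\max\{\rho(Z)\mid Z\subseteq X\text{ is }1\text{-solid}\}.
$$

All these quantities are continuous in $y$; for $\sigma$ this uses $f(Z)>0$. Since $\sigma\ge\kappa_R$, we have $s(X)\ge t_X>0$.

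If $\eta(X)\le1/2$, then

$$
\sigma(x)\le2f(Z)\quad\text{whenever }x\in Z\subseteq X, \tag{5}
$$

because $Z$ contains an $\{x\}$-solid set of cut at most $f(Z)$. In particular, $\sigma(x)<M$ for all $x$ in such an $X$. So $\sigma(x)$ is attained by a set $Z_x$, which satisfies

$$
\rho(Z_x)<1,\qquad f(Z_x)\le\sigma(x),\qquad \sigma(z)\le\sigma(x)\ \text{ for all }z\in Z_x. \tag{6}
$$

**Step 2: the fixed point.** For each $X$, consider three *strong* conditions on $y$:

- (S1) $\eta(X)\ge1/2$;
- (S2) $\rho\{x\in X\mid2\Gamma\sigma(x)\ge s(X)\}\ge3$;
- (S3) $\mu\bigl\{v\in A_X\mid y\{Y\in\mathcal F_v\mid2\Gamma s(Y)\le s(X)\}\ge q+1\bigr\}\ge3/4$.

Each implies the corresponding *weak* condition:

- (W1) $\eta(X)>1/4$;
- (W2) $\rho\{x\in X\mid4\Gamma\sigma(x)>s(X)\}>2$;
- (W3) $\mu\bigl\{v\in A_X\mid y\{Y\in\mathcal F_v\mid\Gamma s(Y)<s(X)\}>q\bigr\}>1/2$.

Near a given $y$, a finite index set defined by closed conditions can only shrink, and one defined by open conditions can only grow. Hence the strong conditions define closed subsets of the cube, and the weak conditions define open subsets.

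By Urysohn's lemma, there is a continuous $g_X:[0,1]^{\mathcal F}\to[0,1]$ that equals $0$ where some strong condition for $X$ holds, and equals $1$ where no weak condition for $X$ holds. By Brouwer's theorem, some $y$ satisfies $y_X=g_X(y)$ for all $X$. Fix this $y$.

If $y_X>0$, then $X$ satisfies no strong condition. Moreover, every $X$ satisfies a weak condition. Otherwise $y_X=1$, and an anchor $a$ of $X$ gives $\eta(X)\ge\rho(a)\ge1$, so (W1) holds after all.

**Step 3: the selection is small.** For $X$ with $y_X>0$, let $A_X^\circ$ be the set of vertices of $A_X$ not counted in (S3). Then $\mu(A_X^\circ)>1/4$.

Fix $v$, and let $\mathcal G=\{X\mid y_X>0,\ v\in A_X^\circ\}$. If $\mathcal G\ne\emptyset$, choose $X^*\in\mathcal G$ with $s(X^*)$ largest. Since $v\in A_{X^*}^\circ$, the members $Y\in\mathcal G$ with $2\Gamma s(Y)\le s(X^*)$ have total weight less than $q+1$.

Let $\mathcal G'$ be the rest of $\mathcal G$. For $X,Y\in\mathcal G'$ and $a\in K_Y$, we have $2\Gamma\sigma(a)>s(X^*)\ge s(X)$. As (S2) fails for $X$,

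$$
y\{Y\in\mathcal G'\mid K_Y\cap X\ne\emptyset\}<3 .
$$

Lemma 1 and sparsity give $y(\mathcal G')\le6\omega$. Thus $y(\mathcal G)\le q+1+6r$.

Multiplying by $\mu(v)$ and summing over $v$, we get $y(\mathcal F)/4\le(q+1+6r)\mu(V)$. Therefore

$$
\rho(V)\le B\mu(V). \tag{7}
$$

**Step 4: members satisfying (W1) or (W2).** Apply Lemma 14 to $\rho$, obtaining a set $R'$ with $|R'|\le4\rho(V)$. It meets every member satisfying (W1). For $x\notin R\cup R'$, a minimal set attaining $\kappa_{R\cup R'}(x)$ has $\rho$-weight less than $1/4$. Hence

$$
\sigma(x)\le2\kappa_{R\cup R'}(x). \tag{8}
$$

Let $X$ miss $R'$ and satisfy (W2). Then $\eta(X)\le1/4$, so (6) applies to an anchor $a$ with $\sigma(a)=s(X)$. By Lemma 12 and $t_X\le s(X)$, the set $X-Z_a$ is $(K_X-Z_a,\,3s(X))$-solid. By (W2), (6) and (8),

$$
\rho\{x\in X-Z_a\mid\kappa_{R\cup R'}(x)\ge s(X)/(8\Gamma)\}>1 .
$$

So the sets $X-Z_a$ form a $(j-1,24\Gamma)$-deep family for $R\cup R'$ and $\rho$. We meet them with at most $P(j-1,24\Gamma)\rho(V)$ vertices.

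**Step 5: sampling.** Form $\mathcal I$ by taking each $Y\in\mathcal F$ independently with probability $y_Y$. Let $S$ be the set of all anchors of members of $\mathcal I$.

Consider a vertex $v$ with $y(\mathcal F_v)>q$. Let $s_v$ be the least number such that $y\{Y\in\mathcal F_v\mid s(Y)\le s_v\}>q$. Among these members, fix a family $\mathcal G_v$ of members of positive weight with $q<y(\mathcal G_v)\le q+1$. This choice does not depend on $\mathcal I$.

Join two distinct members of $\mathcal G_v$ if one contains an anchor $a$ of the other with $\sigma(a)>s_v$. Since (S2) fails on $\mathcal G_v$, the expected number of edges within $\mathcal I\cap\mathcal G_v$ is at most $3(q+1)\le6q$.

By Markov's inequality, there are more than $192q$ such edges with probability at most $1/32$. By Chebyshev's inequality, $|\mathcal I\cap\mathcal G_v|<q/2$ has probability at most $8/q\le1/32$. If neither event occurs, Turán's theorem gives a stable set of size at least

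$$
\frac{(q/2)^2}{q/2+384q}\ \ge\ jr^2+1 .
$$

In that case we call $v$ *good*, and we call the members of such a stable set its *guards*. Otherwise $v$ is *bad*.

The expected $\mu$-weight of the bad vertices is at most $\mu(V)/16$, and the expected size of $S$ is at most $\rho(V)$. We can therefore fix $\mathcal I$ so that

$$
|S|\le4\rho(V),\qquad \mu\{v\mid v\text{ is bad}\}\le\mu(V)/8. \tag{9}
$$

**Step 6: guards overlap little.** We claim that if $v$ is good and $\sigma(x)>\Gamma s_v$, then $x$ lies in at most $r$ guards of $v$.

Each guard $Y$ has $\eta(Y)<1/2$, so (5) and (6) apply to it. Let $Z_Y$ be the union of the sets $Z_a$ over the anchors $a$ of $Y$ with $\sigma(a)\le s_v$. Then $f(Z_Y)\le js_v$, and $\sigma\le s_v$ on $Z_Y$. In particular, $x\notin Z_Y$.

As $t_Y\le s(Y)\le s_v$, Lemma 12 shows that $Y-Z_Y$ is $(K_Y-Z_Y,\,(2j+1)s_v)$-solid. Its remaining anchors have $\sigma>s_v$, so they lie in no other guard. Thus the sets $Y-Z_Y$ are pairwise independent.

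If $x$ lay in $r+1$ guards, Lemma 13 would give a subset of a guard that contains $x$ and has cut at most $(r+1)(2j+1)s_v$. Then (5) would give $\sigma(x)\le\Gamma s_v$. This proves the claim.

**Step 7: members satisfying (W3).** Let $X$ miss $S$ and satisfy (W3), and let $A_X^*$ be the set of vertices counted in (W3). Each $v\in A_X^*$ is good or bad, and it satisfies $\Gamma s_v<s(X)$.

Let $\mathcal F'$ consist of those $X$ for which the good vertices of $A_X^*$ have $\mu$-weight at least $1/4$. Take these good vertices as the new target of $X$. We show that $\mathcal F'$ is $(j,\omega-1)$-sparse for $4\mu$.

Suppose that $v$ lies in the new targets of pairwise independent members $X_1,\dots,X_\omega$ of $\mathcal F'$. They have at most $jr$ anchors in total, all with $\sigma>\Gamma s_v$. By Step 6, at most $jr^2$ guards of $v$ contain any of these anchors. Let $Y$ be another guard.

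Since $K_Y\subseteq S$, no $X_i$ contains an anchor of $Y$. So $Y,X_1,\dots,X_\omega$ are pairwise independent, and $v$ lies in all their original targets. This contradicts the sparsity of $\mathcal F$. Hence at most $4Q(j,\omega-1)\mu(V)$ vertices meet all members of $\mathcal F'$.

By (7) and (9), the number of vertices chosen so far, including $R'$ and $S$, is at most

$$
\bigl(8B+B\,P(j-1,24\Gamma)+4Q(j,\omega-1)\bigr)\mu(V).
$$

In every member that misses them all, the bad vertices of the target have $\mu$-weight more than $1/4$. These members form a $(j,\omega)$-sparse family for the restriction of $4\mu$ to the bad vertices. By (9), this weighting has total at most $\mu(V)/2$. The halving argument completes the proof. □

### 5.6 Proof of Theorem 11

Fix $r$, and let $p_j=1+\sup_{\theta\ge1}P(j,\theta)/\theta^2$. Lemma 15 shows that $p_0$ is finite. Applying Lemma 17 for $\omega=1,\dots,r$, with $B=O(j^2)$ and $\Gamma=O(j)$, gives $Q(j,r)=O(j^4)\,p_{j-1}$. Lemma 16 then gives $p_j=O(j^5)\,p_{j-1}$. Hence $P(k,1)=(2k)^{O(k)}$.

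Let $\mathcal F$ be the family of $k$-solid sets with $\mu(X)\ge1$. We may assume that it is nonempty, so $\mu(V)\ge1$. Let $R$ consist of any one vertex, and let every $t_X$ be the least positive value of $f$. The members missing $R$ form a $(k,1)$-deep family. Thus

$$
\tau(\mathcal F)\le1+P(k,1)\mu(V)\le(1+P(k,1))\mu(V).
$$

This proves Theorem 11, and hence Theorem 4. □

## 6 Applications of Problem (1)

Let $f$ be the cut function of a network. The following requirements give instances of (1) with $k$-modulotone demands. An empty maximum is taken to be zero.

*Scenarios.* We are given functions $p_1,\dots,p_m:V\to\mathbb R_+$, each nonzero on at most $k$ vertices. For each $i$, there must be a flow from $R$ that delivers $p_i(v)$ to all $v\notin R$ simultaneously. By the max-flow min-cut theorem, this is (1) with $d(X)=\max_ip_i(X)$. The part of the support of a maximizing $p_i$ that lies in $X$ satisfies (2). If that part is empty, any element of $X$ does.

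*Groups.* We are given nonempty sets $K_i$ of size at most $k$, and the edge-connectivity between $K_i$ and $R$ must be at least $b_i\ge0$. Here $d(X)=\max\{b_i\mid K_i\subseteq X\}$.

*External networks for groups.* We are given pairs of disjoint nonempty sets $K_i,L_i$, each of size at most $k$. After $R$ is contracted, their edge-connectivity must be at least $b_i\ge0$. Here $d(X)$ is the largest $b_i$ such that $X$ contains one of $K_i,L_i$ and misses the other.

**Corollary 18** *In networks of rank at most $r$, the optimum of each of these problems is at most $C(k,r)$ times the largest number of pairwise disjoint deficient sets. For fixed $k,r$ and rational data, distinguishing optimum at most $b$ from optimum greater than $C(k,r)b$ is therefore not NP-hard under many-one reductions, unless* NP = coNP.

**Proof.** The first statement is Theorem 4. If the optimum exceeds $C(k,r)b$, there are $b+1$ disjoint deficient sets. They certify in polynomial time that the optimum exceeds $b$. □

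Finally, suppose that each vertex $v$ has a demand $p(v)\ge0$ and that any $k$ vertices may be active together. Then $d(X)$ is the sum of the $k$ largest demands in $X$. This case admits a much simpler treatment, which extends the greedy method for one client [18]; see also [8].

Fix a linear order on $V$, here by decreasing demand. Let $\operatorname{top}(X)$ consist of the first $\min\{k,|X|\}$ elements of $X$.

**Theorem 19** *Let $f$ be posi-modular, and let $d(X)=d(\operatorname{top}(X))$ for all $X$. Then $\mathcal W(f,d)$ satisfies $\tau\le k\nu$. If $f$ is also submodular, a feasible set of size at most $k\nu$ can be found with $O(n^k)$ computations of a minimal minimizer of a submodular function.*

**Proof.** List the nonempty sets $K$ of size at most $k$ as follows. Those of size less than $k$ come first. Those of size $k$ follow, in reverse order of their last elements.

Start with $R=\emptyset$. For each $K$ in turn that misses the current $R$, find a minimal minimizer $X$ of $f$ among the sets that miss $R$ and have $\operatorname{top}(X)=K$. If $X$ is deficient, record it with $K_X=K$, and add $K$ to $R$.

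The final $R$ is feasible, and each recorded $X$ is $K_X$-solid. It remains to show that the recorded sets are pairwise disjoint.

Let $X$ be recorded before $Y$, so that $K_X\cap Y=\emptyset$. We have $K_Y\cap X\subseteq K_X$. Indeed, either $X=K_X$, or no element of $K_Y$ comes after the last element of $K_X$. Thus $X$ and $Y$ are independent, and Lemma 9 applies. □

The factor $k$ in $\tau\le k\nu$ is attained. Take $n=2k-1$ and $f\equiv0$, and let $d(X)$ be $1$ if $|X|\ge k$ and $0$ otherwise.

## 7 Concluding Remarks

With several witnesses, the minimal deficient sets no longer lie on a tree. In graphs and hypergraphs of bounded rank, the König property nevertheless survives up to a constant factor. Three problems remain open.

First, we do not know whether the logarithm in Theorem 5 is necessary. This is open even when $f$ is also submodular, and even for cut functions of hypergraphs of unbounded rank. Our proof uses bounded rank in Lemmas 13 and 15.

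Second, the proof of Theorem 4 takes a fixed point over a family that may be exponentially large. It does not give a polynomial-time constant-factor approximation, although Corollary 18 is evidence against NP-hardness of that task.

Third, the best constant $C(k,2)$ is only known to lie between about $k^2$ and $(2k)^{O(k)}$. It would be interesting to know whether general graphs are substantially worse than paths.
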